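# On Admissibility When The Risk Set Is Not Bounded From Below

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: Admissibility, Lower boundary, Domination property, Minimal complete class, Minimax rule.

**Abstract.** Suppose that the parameter space of a decision problem is finite, and that the risk set is closed from below and has a lower boundary point. Chaganty (1986) showed that the admissible rules are then exactly those whose risk vectors lie on the lower boundary. We give a direct proof in a few lines, using only the definition of convexity and the attainment of extrema on compact sets. The simplex of priors, placed below a lower boundary point, lies at a positive distance from the risk set, and this distance bounds the amount by which any rule can be improved. That one inequality replaces the subsequences and recession directions of earlier proofs. The Complete class and Minimax theorems are obtained as corollaries.

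**1. Introduction and Definitions.** Let $\Omega=\{\theta_1,\dots,\theta_k\}$ be the parameter space, $D$ the class of randomized decision rules, and $R(\theta,\delta)$ a real valued risk function. Each $\delta\in D$ has a risk vector $(R(\theta_1,\delta),\dots,R(\theta_k,\delta))^t$, and these vectors form the risk set $S\subseteq\mathbb R^k$. Randomization makes $S$ convex, and hence so is its closure $\overline S$. Our terminology is that of Ferguson (1967).

For vectors, $y\le x$ means $y_i\le x_i$ for every $i$, while $y<x$ means $y\le x$ and $y\ne x$. We put $Q_x=\{y:y\le x\}$. Distances are measured in the norm $\|x\|=|x_1|+\dots+|x_k|$, so that the prior distributions form the compact set

$$P=\{\pi\in\mathbb R^k:\ \pi\ge0,\ \|\pi\|=1\}.\tag{1.1}$$

**Definition 1.1.** The lower boundary $\mathrm{LB}(S)$ consists of the points $z$ with $Q_z\cap\overline S=\{z\}$. When $\mathrm{LB}(S)\subseteq S$, we call $S$ closed from below.

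**Definition 1.2.** A rule with risk vector $y$ is better than a rule with risk vector $x$ when $y<x$. A rule is admissible when no rule is better. A class of rules is complete when, for each rule outside it, the class contains a better one. A complete class with no complete proper subclass is minimal complete.

**Definition 1.3.** The Bayes risk of $\delta$ under $\pi\in P$ is $BR(\pi,\delta)=\sum_i\pi_iR(\theta_i,\delta)$. A rule is Bayes for $\pi$ when it minimizes this quantity, and minimax when it minimizes $\max_iR(\theta_i,\delta)$. A prior is least favorable when it maximizes $\inf_\delta BR(\pi,\delta)$.

Ferguson (1967) treats risk sets that are bounded from below. Chaganty (1986, Theorem 2.6) characterizes the admissible rules with that condition weakened to $\mathrm{LB}(S)\neq\emptyset$. The difficulty is to show that $Q_x\cap\overline S$ is bounded. He compares the rates of divergence of $k$ sequences by induction, and then reaches a contradiction through a limit of convex combinations. He finishes by quoting an existence lemma of Ferguson.

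The underlying geometric fact is known in vector optimization as the domination property, or external stability; see Sawaragi, Nakayama and Tanino (1985) and Henig (1986). The shortest earlier proof that we know is found in Pourkarimi and Soleimani-damaneh (2015, Lemma 4.3 and Theorem 3.2). It obtains boundedness from two results of Rockafellar (1970, Theorems 8.3 and 8.4): an unbounded closed convex set contains a ray, and such a ray can be translated to start at any point of the set. It then minimizes the sum of the coordinates.

We keep this last step, which is standard, in the form of choosing a farthest point. Our simplification is in the proof of boundedness. Contracting the set toward one of its points is also an old device, used by Chaganty and in the theory of recession directions. In its most economical form, that argument assumes an unbounded sequence, contracts it, extracts a convergent subsequence and derives a contradiction from the limit. We contract a single point once and read off a bound. No theorem of convex analysis is needed, and the bound is explicit.

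**2. Main Theorems.** Lemma 2.1 and Theorem 2.2 contain the entire proof of Chaganty's theorem. The remainder of the section gives examples and consequences.

**Lemma 2.1.** Let $S\subseteq\mathbb R^k$ be convex with $\mathrm{LB}(S)\ne\emptyset$, and let $x\in\mathbb R^k$. Then $T_x=Q_x\cap\overline S$ is compact. If $T_x$ is nonempty, it contains a point of $\mathrm{LB}(S)$.

**Proof.** Translate $S$ and $x$ so that $0\in\mathrm{LB}(S)$. Every point of the compact set $-P$ is less than $0$, so $-P$ misses the closed set $\overline S$. The distance $c$ between these two sets is therefore positive.

Let $y\in T_x$ and $r=\|x-y\|$. If $r\ge1$, then $y/r\in\overline S$ by convexity, and $(y-x)/r\in-P$ by (1.1). These two points differ by $x/r$, so $c\le\|x\|/r$. Hence

$$\|x-y\|\le\max\{1,\ \|x\|/c\}\qquad\text{for all }y\in T_x,\tag{2.1}$$

and the closed set $T_x$ is compact.

If $T_x$ is nonempty, choose $y\in T_x$ farthest from $x$. A point $w\in\overline S$ with $w<y$ would lie in $T_x$ and be farther still. Thus $y\in\mathrm{LB}(S)$. ∎

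**Theorem 2.2** (Chaganty, 1986). Let the risk set $S$ be closed from below, with $\mathrm{LB}(S)\ne\emptyset$. A rule with risk vector $x$ is admissible if and only if $x\in\mathrm{LB}(S)$.

**Proof.** If $x\in\mathrm{LB}(S)$, no point of $S$ is less than $x$, so the rule is admissible. Conversely, since $x\in T_x$, Lemma 2.1 gives $y\le x$ with $y\in\mathrm{LB}(S)\subseteq S$. If the rule is admissible, then $x=y$. ∎

The first example below shows that (2.1) can hold with equality. The second shows that the theorem needs a lower boundary point.

**Example 2.3.** Take the half plane $S=\{y:y_1+y_2\ge0\}$ of Chaganty (1986, Example 2.3). Here $0\in\mathrm{LB}(S)$ and $c=1$. For any $x\ge0$ with $\|x\|\ge1$, the point $y=0$ gives equality in (2.1).

**Example 2.4.** The convex set $S=\{y\in\mathbb R^2:y_2>0\}\cup\{0\}$ has an empty lower boundary, so it is vacuously closed from below. A rule with risk vector $0$ is nevertheless admissible.

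Since $x$ need not belong to $\overline S$ in Lemma 2.1, we also recover Chaganty's result on sets bounded from above.

**Corollary 2.5.** A convex set $S$ that is bounded from above and has a lower boundary point is bounded.

**Proof.** Choose $x$ with $S\subseteq Q_x$. Then $S$ lies in the compact set $T_x$. ∎

The two remaining corollaries are Ferguson's Complete class and Minimax theorems under Chaganty's hypotheses. Their assertions about priors use the following standard fact. If no $s\in S$ satisfies $s_i<b_i$ for all $i$, then some $\pi\in P$ satisfies

$$\pi^ts\ge\pi^tb\qquad\text{for all }s\in S.\tag{2.2}$$

Indeed, $U=\{u:u_i<b_i\text{ for all }i\}$ and $S$ are disjoint nonempty convex subsets of $\mathbb R^k$. By the separating hyperplane theorem there is $\pi\ne0$ with $\pi^tu\le\pi^ts$ for all $u\in U$ and $s\in S$. Letting $u_i\to-\infty$ shows that $\pi_i\ge0$. Now normalize $\pi$ and let $u\to b$.

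**Corollary 2.6** (Complete class theorem). Under the hypotheses of Theorem 2.2, the admissible rules form a minimal complete class, and each of them is a Bayes rule.

**Proof.** Let an inadmissible rule have risk vector $x$. Lemma 2.1 gives $y\le x$ with $y\in\mathrm{LB}(S)\subseteq S$. A rule with risk vector $y$ is admissible, so $y<x$. This proves completeness. Minimality follows because no complete class can omit an admissible rule. Finally, (2.2) applies when $b$ is the risk vector of an admissible rule, and shows that the rule is Bayes. ∎

**Corollary 2.7** (Minimax theorem). Under the hypotheses of Theorem 2.2, there are an admissible minimax rule $\delta_0$ and a least favorable prior $\pi_0$ for which $\delta_0$ is Bayes. Moreover,

$$\min_{\delta\in D}\max_iR(\theta_i,\delta)=\max_{\pi\in P}\inf_{\delta\in D}BR(\pi,\delta).\tag{2.3}$$

**Proof.** Choose $x=(a,\dots,a)^t$ with $T_x\ne\emptyset$. The function $\max_iy_i$ attains a minimum $V\le a$ on the compact set $T_x$, and exceeds $a$ on the rest of $\overline S$. So $V$ is its minimum on $\overline S$. By Lemma 2.1, a minimizer has a point of $\mathrm{LB}(S)\subseteq S$ less than or equal to it, and this point is again a minimizer. It is the risk vector of an admissible minimax rule $\delta_0$.

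Applying (2.2) to $b=(V,\dots,V)^t$ gives $\pi_0\in P$ such that

$$BR(\pi,\delta_0)\le V\le BR(\pi_0,\delta)\qquad\text{for all }\pi\in P,\ \delta\in D.$$

The remaining assertions follow from these two inequalities. ∎
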